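# The optimal acceleration exponent for the iteration map of a split nonconvex variational inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much Kazmi's iteration for split variational inequalities can be accelerated by deterministic methods that only evaluate its underlying map, with fixed step sizes, in infinite-dimensional Hilbert spaces. The operators are strongly monotone and Lipschitz continuous. The sets are uniformly prox-regular and satisfy curvature bounds at the solution. Let $\kappa$ be the condition number of the first operator. We prove that, when the steps for the second inequality are fixed, order $\kappa^{1+\nu}\log(1/\varepsilon)$ evaluations are necessary for relative accuracy $\varepsilon$, whatever the step for the first inequality. The explicit exponent $\nu\in[1/2,1)$ depends on the second operator and on the curvature of the second set. For suitable steps, we attain this bound up to a power of $\log\kappa$, globally for convex sets and locally for prox-regular sets. Thus nonconvexity changes the optimal exponent, and can bring it arbitrarily close to the exponent $2$ of the unaccelerated iteration.

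**MSC:** Primary 47J20, 65K15; Secondary 49J52, 90C60

**Keywords:** Split variational inequality; Uniform prox-regularity; Lower complexity bound; Acceleration

## Introduction

The split variational inequality problem of Censor et al. [1] was extended to nonconvex sets by Kazmi [2]. Let $H_1,H_2$ be real Hilbert spaces and $A:H_1\to H_2$ a bounded linear operator. Let $f:H_1\to H_1$ and $g:H_2\to H_2$. Let $C\subseteq H_1$ and $Q\subseteq H_2$ be uniformly prox-regular with radii $r$ and $s$. The *split nonconvex variational inequality problem* (SNVIP) asks for $x^*\in C$ with $y^*=Ax^*\in Q$ and

$$\langle f(x^*),x-x^*\rangle+\frac{\|f(x^*)\|}{2r}\|x-x^*\|^2\ge0,\quad\forall x\in C,\tag{1a}$$

$$\langle g(y^*),y-y^*\rangle+\frac{\|g(y^*)\|}{2s}\|y-y^*\|^2\ge0,\quad\forall y\in Q.\tag{1b}$$

The three algorithms of [2] are built on one map. For steps $\rho,\lambda,\gamma>0$, put

$$U=P_Q(I-\lambda g),\qquad W=I-\gamma A^*(I-U)A,\qquad T=W\circ P_C(I-\rho f).\tag{2}$$

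Algorithms 1 and 2 of [2] iterate $P_CT$, and Algorithm 3 is the Mann iteration of $T$. Suppose that $f$ is $\alpha$-strongly monotone and $\beta$-Lipschitz, and let $\kappa=\beta/\alpha$. The contraction argument of [2] needs $\rho<2\alpha/\beta^2$, and at best gives order $\kappa^2\log(1/\varepsilon)$ iterations. (The intervals (6a) and (14a) of [2] are printed with centre $2\alpha/\beta^2$, but inequality (13) there leads to the centre $\alpha/\beta^2$. We do not use these conditions.)

Inertial modifications of split algorithms are common; see, for instance, [3]. In this paper, we ask what can be gained by *any* deterministic rule for combining values of $T$. This includes inertial, Halpern, Ishikawa and Anderson schemes applied to $T$. Let $g$ be $\sigma$-strongly monotone and $\mu$-Lipschitz, and assume $\|f(x^*)\|/r\le\alpha/2$ and $\|g(y^*)\|/s\le m<\sigma$. Define

$$\psi=\arctan\frac{\sqrt{\mu^2-\sigma^2}}{\sigma-m},\qquad \nu=\frac{\pi}{2(\pi-\psi)}.\tag{3}$$

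In infinite dimension, with $\lambda$ and $\gamma$ fixed, we show that order $\kappa^{1+\nu}\log(1/\varepsilon)$ evaluations are necessary for every $\rho$. For suitable steps, this many suffice up to a power of $\log\kappa$. In the nonconvex case the starting point must be close to the solution.

For general contractions, Park and Ryu [4] showed that Picard's iteration count can be improved only by a constant factor. For affine maps, the best rate is governed by the Green function of a set containing the spectrum [5,6]. The number $\nu$ is the classical exponent of that function at a corner. Azizian et al. [7] applied this theory to games, with local guarantees for differentiable maps, and Akian et al. [8] applied spectral methods to nonsymmetric affine fixed point problems. Lee et al. [9] accelerate nonlinear monotone equations using separate oracles for a gradient part and a remainder.

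Here $T$ need not be differentiable, and its factors are not available separately. The costs of the two inequalities then multiply, and the curvature of $Q$ enters the exponent. We have not found these effects in earlier work.

Our lower bound uses Nemirovsky's technique of choosing an orthonormal frame adaptively [10]. Our algorithm combines the proximal point method [11] with discrete fractional integration [12]. Fractional dynamics were used to accelerate linear problems in [13].

We first collect the tools that we need.

**Definition 1.** A vector $\xi$ is a *proximal normal* to a nonempty closed set $C$ at $x\in C$, written $\xi\in N^P_C(x)$, if $x$ is a nearest point of $C$ to $x+t\xi$ for some $t>0$. The set is *uniformly $r$-prox-regular*, $r\in(0,\infty]$, if

$$\langle\xi,x'-x\rangle\le\frac{\|\xi\|}{2r}\|x'-x\|^2,\quad\forall x,x'\in C,\ \xi\in N_C^P(x).$$

For $r=\infty$ this means that $C$ is convex.

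**Proposition 1** ([14]; see [2, Proposition 1])**.** Let $C$ be uniformly $r$-prox-regular and $0<r'<r<\infty$. On $\{x:d(x,C)<r'\}$, the projection $P_C$ exists, is single-valued, and is Lipschitz with constant $r/(r-r')$.

The next lemma is an instance of the multiplier method of Zames and Falb [15] and Willems and Brockett [16], with exponential weights as in [17]. Integrals are taken over the unit circle with normalized measure. Inner products under an integral are those of the complexification.

**Lemma 1.** Let $a,q\in(0,1)$, $M(z)=(1-qz)^a$ and $B=1/\cos(\pi a/2)$. For sequences $x=(x_0,\dots,x_n)$ and $y=(y_0,\dots,y_n)$ in a real Hilbert space, put

$$\hat x(z)=\sum_kq^{-k}x_kz^k,\qquad [x,y]=\int\langle M\hat x,\hat y\rangle,\qquad \|x\|_M^2=[x,x].$$

(1) We have $\|x\|_M^2\le\int|M|\,\|\hat x\|^2\le B\|x\|_M^2$ and $|[x,y]|\le B\|x\|_M\|y\|_M$. Moreover,

$$\frac{1-q}{B}\sum_kq^{-2k}\|x_k\|^2\le\|x\|_M^2\le2\sum_kq^{-2k}\|x_k\|^2.$$

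(2) If $y_k=\Theta(x_k)$, where $\Theta$ is an $L$-Lipschitz map between Hilbert spaces and $\Theta(0)=0$, then $\|y\|_M\le L\|x\|_M$.

(3) If $y_k\in\partial\varphi(x_k)$, where $\varphi$ is convex and $\varphi\ge\varphi(0)=0$, then $[x,y]\ge0$.

*Proof.* Write $(1-z)^a=\sum t_iz^i$. Then $t_0=1$, $t_i<0$ for $i\ge1$, and $\sum t_i=0$. By Parseval's identity,

$$[x,y]=\sum_{0\le j\le k\le n}M_{kj}\langle x_j,y_k\rangle,\qquad M_{kj}=q^{-2j}t_{k-j}.$$

In particular, $[x,y]$ is real. On the circle, $\operatorname{Re}M\le|M|\le B\operatorname{Re}M$ and $1-q\le|M|\le2$. These bounds and the Cauchy–Schwarz inequality give (1).

The column sums $\mathsf c_j=q^{-2j}\sum_{i\le n-j}t_i$ and the row sums $\mathsf r_k=q^{-2k}\sum_{i\le k}t_iq^{2i}$ of $(M_{kj})$ are nonnegative. Hence (2) follows from

$$\|x\|_M^2=\frac12\sum_{j<k}|M_{kj}|\,\|x_k-x_j\|^2+\frac12\sum_k(\mathsf r_k+\mathsf c_k)\|x_k\|^2.$$

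For (3), the subgradient inequality gives

$$\begin{aligned}[x,y]&=\sum_k\mathsf r_k\langle x_k,y_k\rangle+\sum_{j<k}|M_{kj}|\langle x_k-x_j,y_k\rangle\\&\ge\sum_k\mathsf r_k\varphi(x_k)+\sum_{j<k}|M_{kj}|\big(\varphi(x_k)-\varphi(x_j)\big)=\sum_j\mathsf c_j\varphi(x_j)\ge0.\qquad\square\end{aligned}$$

## The acceleration problem

From now on, $H_1$ and $H_2$ are separable and infinite-dimensional. Fix

$$0<\alpha<\beta,\qquad 0\le m<\sigma\le\mu,\qquad r,s\in(0,\infty],$$

with $m=0$ if $s=\infty$. Let $\mathcal P$ be the class of instances of SNVIP (1a,b) such that:

- $f$ is $\alpha$-strongly monotone and $\beta$-Lipschitz, $g$ is $\sigma$-strongly monotone and $\mu$-Lipschitz, and $\|A\|\le1$;
- there is a solution $x^*$ with $\|f(x^*)\|/r\le\alpha/2$ and $\|g(Ax^*)\|/s\le m$.

Adding two copies of (1a) shows that such an $x^*$ is unique. Conditions of this type, which compare curvature with strong convexity, appear in [18]. The steps satisfy $\rho,\lambda,\gamma>0$ and $\lambda m<1$, and they do not change during a run. We put

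$$\ell=\min\{\cos\psi,\ \gamma\lambda(\sigma-m)\}\in(0,1].$$

**Definition 2.** A *method* knows these constants and a starting point $x^0$. It evaluates $T$ at finitely many points and returns a point $\tilde x$. Each query, and the output, is an arbitrary deterministic function of the previous answers. For $0<\varepsilon<1$, let $\mathcal N(\varepsilon)$ be the least $n$ for which there are $d>0$ and a method using $n$ evaluations such that

$$\|\tilde x-x^*\|\le\varepsilon\|x^0-x^*\|\tag{4}$$

on every instance in $\mathcal P$ with $\|x^0-x^*\|\le d$. If there is no such $n$, put $\mathcal N(\varepsilon)=\infty$.

Where a projection in (2) is missing or not unique, the answer may be arbitrary. This never happens in our examples, nor at the queries of our algorithm. The class is invariant under translation, so we take $x^0=0$ in the lower bounds.

If $r=s=\infty$, then $\mathcal P$ consists of split convex problems, the two curvature conditions hold automatically, and $\psi=\arccos(\sigma/\mu)$.

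To state our algorithm, let $\kappa$ be large and put

$$\delta=\frac1{\log\kappa},\quad a=1-\frac{2\psi}\pi-\delta,\quad p=1+a-\delta,\quad\eta=\frac{32}{\delta^5},\quad\zeta=\frac{32}{\delta^3\kappa}.$$

Define $q\in(0,1)$, positive weights $c_i$, and integers $n_*,j_*$ by

$$(1-q^2)^p=\eta\zeta,\quad\sum_{i\ge0}c_iz^i=(1-q^2z)^{-p},\quad n_*=\Big\lceil\frac{5\log\kappa}{1-q}\Big\rceil,\quad j_*=\lceil15(1+\eta)\log\kappa\rceil.$$

**Algorithm F.** Start with $\bar x=x^0$ and repeat the following cycle. For $k=0,\dots,n_*$, put

$$b_k=\bar x-\eta\sum_{j<k}c_{k-j}(x_j-Tx_j),\tag{5a}$$

and obtain $x_k$ from $\bar x$ by $j_*$ iterations of the map

$$x\mapsto\frac{b_k+\eta Tx}{1+\eta}.\tag{5b}$$

At the end of the cycle, replace $\bar x$ by $x_{n_*}$.

## Results

We begin with the lower bound for short steps $\rho$.

**Theorem 1.** If $\kappa\ge2$ and $\rho\beta\le\ell/4$, then

$$\mathcal N(\varepsilon)\ge\frac\kappa6\Big(\frac{\ell}{4\rho\beta}\Big)^{\nu}\log\frac1\varepsilon.$$

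The bound already holds for instances in which $f,g$ are affine, $C$ is a ball, $A(C)\subseteq Q$ and $T(H_1)\subseteq C$. Hence it also holds for methods that evaluate $P_CT$.

*Proof.* If $m>0$, fix $m'\in(0,m)$. If $m=0$, put $m'=0$. Let $\psi'\le\psi$ and $\nu'$ be given by (3) with $m'$ in place of $m$. It suffices to prove the bound with $\nu'$, since $m'$ can then tend to $m$.

*Step 1: a function on the circle.* Put $a'=1-2\psi'/\pi\in(0,1]$, so that $\nu'=1/(1+a')$. Put $\tau=(4\rho\beta/\ell)^{\nu'}\le1$. With principal branches, define

$$\phi(z)=\frac\ell8\cdot\frac{z-1}{z}\,(1-e^{i\tau}z)^{a'/2}(1-e^{-i\tau}z)^{a'/2}.$$

The function $z\phi(z)$ is holomorphic in the unit disc and continuous on its closure. Its Taylor coefficients are real.

Let $z=e^{i\vartheta}$. We use $\arg(1-e^{it})=(t-\pi)/2$ for $0<t<2\pi$. This gives

$$\arg\phi=\begin{cases}\dfrac\pi2-\dfrac{(1-a')\vartheta}2,&0<\vartheta<\tau,\\[2mm]\dfrac{(1-a')(\pi-\vartheta)}2,&\tau<\vartheta\le\pi.\end{cases}$$

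Write $\phi=\phi_1+\phi_2$ on the circle, where $\phi_1$ is supported on $|\vartheta|<\tau$ and $\phi_2$ on the remaining arc. By conjugate symmetry,

$$\operatorname{Re}\phi_1\ge0,\qquad|\phi_1|\le\frac\ell8\tau^{1+a'}=\frac{\rho\beta}2,\qquad\operatorname{Re}\phi_2\ge|\phi_2|\cos\psi',\qquad|\phi_2|\le\frac\ell2.\tag{6}$$

Note that $\rho\alpha\le\ell/8$, and define

$$K=(1-\rho\alpha)(1-\phi_1),\qquad L=(1-\rho\alpha)(1-\phi_2),\qquad N=LK=(1-\rho\alpha)^2(1-\phi).$$

Since $|\phi_2|\le\frac12\cos\psi'$, we have $7/16\le|L|\le1-\rho\alpha$.

The last formula for $N$ extends it to the punctured disc. On $(0,1]$ it is real, with $N(1)<1$ and $N(0+)=+\infty$. Choose $z_0\in(0,1)$ with $N(z_0)=1$. Since $1-2z_0\cos\tau+z_0^2\ge\sin^2\tau\ge(5\tau/6)^2$,

$$\frac\ell8\cdot\frac{1-z_0}{z_0}\cdot\frac56\tau^{a'}\le-\phi(z_0)=(1-\rho\alpha)^{-2}-1\le\frac52\rho\alpha.$$

As $\ell\tau^{a'}/8=\rho\beta/(2\tau)$, it follows that

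$$\log\frac1{z_0}\le\frac{1-z_0}{z_0}\le\frac{6\tau}\kappa.\tag{7}$$

*Step 2: the operators.* Put $\gamma'=\gamma\lambda/(1-\lambda m')$ and $\xi=1-L$. By (6), $|\arg\xi|\le\psi'$ and $0<\operatorname{Re}\xi\le\ell$. Define

$$F=\frac{1-K}\rho,\qquad A_0=\Big(\frac{\operatorname{Re}\xi}{\gamma'(\sigma-m')}\Big)^{1/2},\qquad G=\sigma+i(\sigma-m')\frac{\operatorname{Im}\xi}{\operatorname{Re}\xi}.$$

These functions satisfy

$$\operatorname{Re}F\ge\alpha,\quad|F|\le\alpha+\frac\beta2\le\beta,\quad A_0\le1,\quad\operatorname{Re}G=\sigma,\quad|G|\le\mu,\quad1-\gamma'A_0^2(G-m')=L.\tag{8}$$

Let $E$ be the real Hilbert space of square integrable functions on the circle with real Fourier coefficients. Each of $K,L,N,F,A_0,G$ is conjugate symmetric, so it acts on $E$ by multiplication. Let $E_k$ be the closed span of $\{z^j:j\ge-k\}$. For a small $t_*>0$, put

$$u^*=\frac{t_*}{z-z_0}=t_*\sum_{j\ge1}z_0^{j-1}z^{-j}.$$

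The function $z(1-N(z))$ is bounded and holomorphic in the disc, and it vanishes at $z_0$. Therefore

$$NE_k\subseteq E_{k+1},\qquad(1-N)u^*\in E_1,\qquad d(u^*,E_n)=z_0^n\|u^*\|.\tag{9}$$

Let $V:E\to H_1$ be a linear isometry, to be chosen in Step 5. Transfer the multiplication operators to $VE$, keeping their names. On $(VE)^\perp$, let each act as the real scalar obtained by putting $\phi_1=\phi_2=0$ in its definition. Identify $H_2$ with $\mathbb R\times H_1$, and set

$$x^*=Vu^*,\quad f(x)=F(x-x^*),\quad Ax=(0,A_0x),\quad g(t,y)=\big(ms+\sigma t,\ G(y-A_0x^*)\big).$$

Here $ms$ means $0$ if $m=0$. By (8), these operators have the required constants. Also $f(x^*)=0$ and $\|g(Ax^*)\|/s=m$.

*Step 3: the set $Q$.* If $m=0$, take $Q=H_2$. Otherwise, put $t_0=\lambda ms$ and

$$\chi(y)=\sqrt{t_0^2-\lambda m'\|y\|^2}-t_0.$$

The Hessian of $\chi$ at $0$ is $-\frac{m'}{ms}I$. As $m'<m$, we can choose $R_0>0$ so that $\chi$ is smooth with Hessian at least $-I/s$ on $\|y\|\le R_0$. Define the closed set

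$$Q=Ax^*+\{(t,y):\|y\|\le R_0,\ t\ge\chi(y)\}.$$

For $w,w'\in Q$ and $0<t<1$, the Hessian bound gives

$$w+t(w'-w)+\frac t{2s}\|w'-w\|^2(1,0)\in Q.$$

Test a proximal normal $\xi'$ at $w$ against this point, divide by $t$, and let $t\to0$. We get $\langle\xi',w'-w\rangle\le\|\xi'\|\,\|w'-w\|^2/(2s)$. So $Q$ is uniformly $s$-prox-regular. The inequality $\chi(y)\ge-\|y\|^2/(2s)$ gives (1b).

For fixed $y$, the least squared distance from $(-t_0,v)$ to a point $(t,y)\in Q-Ax^*$ is

$$t_0^2-\lambda m'\|y\|^2+\|y-v\|^2.$$

This expression is strictly convex in $y$, with minimizer $v/(1-\lambda m')$. If $\|v\|\le(1-\lambda m')R_0$, the nearest point is therefore unique and has this second component. Apply this with $v=(I-\lambda G)A_0(x-x^*)$. Since $A^*$ annihilates the first component, (8) gives

$$W(x)=x-\gamma'A_0(G-m')A_0(x-x^*)=x^*+L(x-x^*)\tag{10}$$

whenever $\|x-x^*\|\le R_1:=(1-\lambda m')R_0/(1+\lambda\mu)$. For these $x$ we also have $Ax\in Q$, because $\chi\le0$. If $m=0$, both conclusions hold for all $x$, and we put $R_1=\infty$.

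*Step 4: the set $C$.* Let $C$ be the closed ball with centre and radius

$$x_c=x^*-L^{-1}x^*,\qquad R_2=\frac{\|x_c\|}{\rho\alpha}.$$

The right side of (10) equals $L(x-x_c)$. This affine contraction maps $C$ into itself, because $(1-\rho\alpha)R_2+\|x_c\|=R_2$. Its fixed point $x^*$ thus lies in $C$ and solves (1a).

The radius $R_2$ is proportional to $t_*$ and independent of $V$. Given the radius $d$ of Definition 2, take $t_*$ so small that $2R_2\le R_1$ and $\|u^*\|\le d$. Then the instance belongs to $\mathcal P$, and (10) holds on $C$. Also $A(C)\subseteq Q$ and $T(H_1)\subseteq C$.

The projection onto $C$ is radial about $x_c$. Hence, for every $x\in H_1$,

$$T(x)=\min\Big\{1,\frac{R_2}{\|L^{-1}T_0x\|}\Big\}\,T_0x,\qquad T_0x=x^*+N(x-x^*).\tag{11}$$

*Step 5: the isometry.* For $x\in H_1$, write $x^\perp=x-VV^*x$ and $w_x=NV^*x+(1-N)u^*\in E$. Then

$$T_0x=Vw_x+(1-\rho\alpha)^2x^\perp,\qquad\|L^{-1}T_0x\|^2=\|w_x/L\|^2+(1-\rho\alpha)^2\|x^\perp\|^2.$$

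Suppose that $x\perp Vz^{-j}$ for all $j\ge k$. Then $V^*x\in E_{k-1}$, and $w_x\in E_k$ by (9). So (11) shows that $T(x)$ is determined by $x$ and the restriction of $V$ to $E_k$.

Now fix a method with $n$ queries. Define $V$ on $E_0$ so that its range has infinite codimension. When the method makes its $k$th query $x_k$, choose a unit vector $Vz^{-k}$ orthogonal to $VE_{k-1}$ and to $x_1,\dots,x_k$, and return the value just described. After the output $\tilde x$ is produced, complete $V$ so that all $Vz^{-j}$ with $j>n$ are orthogonal to $x_1,\dots,x_n$ and $\tilde x$.

All the answers are correct for the resulting instance. Moreover $V^*\tilde x\in E_n$, so (9) gives

$$\|\tilde x-x^*\|\ge\|V^*\tilde x-u^*\|\ge z_0^n\|x^*\|.$$

Thus (4) forces $z_0^n\le\varepsilon$, and (7) completes the proof. $\square$

The bound of Theorem 1 decreases as $\rho$ grows. Long steps do not help, however, because $T$ then fails to determine the solution.

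**Theorem 2.** If $\kappa\ge4/\ell$ and $\rho\ge6\alpha/(\ell\beta^2)$, there are convex instances in $\mathcal P$ with the same map $T$ and different solutions. Moreover, $\mathcal N(\varepsilon)=\infty$ for every $\varepsilon<1$.

*Proof.* Let $e_1,e_2\in H_1$ be orthonormal, and put $\omega=\sqrt{\beta^2-\alpha^2}$. Let $f$ be linear, with matrix $\begin{pmatrix}\alpha&\omega\\-\omega&\alpha\end{pmatrix}$ on their span and equal to $\alpha I$ on its orthogonal complement. Take $C=\mathbb Re_1$, $Q=H_2$ and $g=\sigma I$. For $u=e_1\sin t+e_2\cos t$ and a unit vector $e\in H_2$, put

$$Ax=\sqrt{\ell/(\gamma\lambda\sigma)}\,\langle u,x\rangle e.$$

This instance lies in $\mathcal P$ and has solution $0$. With $v=e_1-\ell(\sin t)u$, we have $Tx=\langle e_1,x-\rho f(x)\rangle v$. So $Tv=k(t)v$, where

$$k(t)=\langle e_1,v-\rho f(v)\rangle=(1-\rho\alpha)(1-\ell\sin^2t)+\rho\omega\ell\sin t\cos t.$$

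Here $k(0)<1$, and

$$\max_tk(t)=(1-\rho\alpha)\Big(1-\frac\ell2\Big)+\frac\ell2\sqrt{1-2\rho\alpha+\rho^2\beta^2}.$$

This maximum is at least $1$ exactly when $\rho\big(\beta^2-\alpha^2(2/\ell-1)^2\big)\ge4\alpha/\ell$. Under our hypotheses, the left side is at least $\frac34\rho\beta^2\ge9\alpha/(2\ell)$. Hence $k(t)=1$ for some $t$, and then $v\ne0$ and $Tv=v$.

Translate the instance by $\pm cv$, where $c>0$. The solution becomes $\pm cv$, while the map becomes $x\mapsto\pm cv+T(x\mp cv)=Tx$. A method returns the same point on both instances. That point is at distance at least $c\|v\|$ from one of the two solutions. Since $c$ can be arbitrarily small, $\mathcal N(\varepsilon)=\infty$. $\square$

Next, we prove the matching upper bound for nonlinear operators and general sets.

**Theorem 3.** Let

$$0<\gamma\le1,\qquad\rho=\frac\alpha{4\beta^2},\qquad\lambda=\frac{\sigma-m}{\mu^2-m\sigma}.$$

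There are an absolute constant $K_0$ and a number $\kappa_0(\psi)$ with the following property. If $\kappa\ge\kappa_0(\psi)$ and $0<\varepsilon\le1/2$, then Algorithm F achieves (4) within

$$K_0\,\kappa^{1+\nu}(\log\kappa)^{10}\log\frac1\varepsilon$$

evaluations of $T$, on every instance in $\mathcal P$ with $\|x^0-x^*\|\le d$. The radius $d>0$ depends only on the constants defining $\mathcal P$. If $r=s=\infty$, one can take $d=\infty$.

*Proof.* Throughout, $\kappa$ is large in terms of $\psi$. In particular, $a\ge3\delta$, $1<p<2$ and $\eta\zeta\le1/2$, so that $q\ge1/2$. Since $1/p\le\nu+2\delta$,

$$\frac1{1-q}\le2(\eta\zeta)^{-1/p}\le2\kappa^{1/p}\le2e^2\kappa^\nu.\tag{12}$$

Consequently $n_*+1\le\kappa^2$ and $\kappa^{-11}\le q^{n_*}\le\kappa^{-5}$.

*Step 1: a global model of $T$.* Inequalities (1a,b), together with $\rho\|f(x^*)\|/r<1$ and $\lambda m<1$, give $P_C(x^*-\rho f(x^*))=x^*$ and $Uy^*=y^*$.

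Put $\omega=2\rho\alpha/3$ and

$$\Phi(x)=\sup\Big\{\frac\omega2\|y\|^2+\langle\xi+\omega y,x-y\rangle:\ y\in C,\ \xi\in N_C^P(y),\ \|\xi\|\le\omega r\Big\}.$$

This function is convex and lower semicontinuous. By Definition 1, it equals $\omega\|x\|^2/2$ on $C$. Hence $\xi+\omega y\in\partial\Phi(y)$ for each pair in the supremum. Let

$$\varphi=\frac\Phi{1-\omega},\qquad J=(I+\partial\varphi)^{-1},\qquad F=\frac{\rho f-\omega I}{1-\omega}.$$

It follows that $P_C(v)=J(v/(1-\omega))$ whenever $d(v,C)\le\omega r$. We also have $d(x-\rho f(x),C)\le\rho\alpha r/2+2\|x-x^*\|$. Therefore

$$P_C(x-\rho f(x))=J(x-Fx)\quad\text{for }\|x-x^*\|\le\rho\alpha r/12.$$

The map $F$ is $\kappa^{-1}$-Lipschitz. The Lipschitz constant of $I-F$ is at most

$$\frac{\sqrt{1-2\rho\alpha+\rho^2\beta^2}}{1-\omega}\le\frac{1-7\rho\alpha/8}{1-2\rho\alpha/3}\le\theta:=1-\frac1{20\kappa^2}.$$

For our $\lambda$, direct substitution shows that $I-\lambda g$ is Lipschitz with constant

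$$\sqrt{1-2\lambda\sigma+\lambda^2\mu^2}=(1-\lambda m)\sin\psi.$$

If $s<\infty$, then $d(y^*-\lambda g(y^*),Q)\le\lambda ms$. By Proposition 1, $U$ is Lipschitz with constant $L_U:=\sin(\psi+\pi\delta/4)$ on a closed ball about $y^*$ whose radius depends only on the constants. Extend $U$ from this ball to $H_2$ by first projecting onto the ball. If $s=\infty$, then $U$ is already $L_U$-Lipschitz on $H_2$.

With this $U$, the map $W$ is nonexpansive. Indeed, let $D_U=(I-U)Ax-(I-U)Ax'$. Since $U$ is nonexpansive, $2\langle A(x-x'),D_U\rangle\ge\|D_U\|^2$, and so

$$\|Wx-Wx'\|^2\le\|x-x'\|^2-\gamma(1-\gamma)\|D_U\|^2.$$

Thus $W\circ J\circ(I-F)$ is a $\theta$-contraction of $H_1$ with fixed point $x^*$. It agrees with $T$ on a ball about $x^*$ whose radius depends only on the constants, and everywhere if $r=s=\infty$. Until the last paragraph of the proof, $T$ denotes this global map, and $R=I-T$.

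*Step 2: an inequality along arbitrary sequences.* Fix one cycle and put $D=\|\bar x-x^*\|$. Let $x^\circ$ be the fixed point of $x\mapsto(\zeta\bar x+Tx)/(1+\zeta)$, so that $Rx^\circ=\zeta(\bar x-x^\circ)$. Since $R$ is $(1-\theta)$-strongly monotone,

$$\|\bar x-x^\circ\|\le D,\qquad\|x^\circ-x^*\|\le\frac D{1+\varsigma},\qquad\text{where }\varsigma=\frac{1-\theta}\zeta=\frac{\delta^3}{640\kappa}.\tag{13}$$

Put $S=J(I-F)$. For $0\le k\le n$, let $e_k,h_k,u_k,y_k,w_k$ be the increments from $x^\circ$ to $x_k$ of the maps $I$, $R$, $F$, $S$, $(I-W)S$, respectively. Put $\xi_k=e_k-u_k-y_k$. Then

$$h=u+\xi+w,\qquad e=y+h-w.$$

We apply Lemma 1 with the parameters $a,q$ of the algorithm. Here $1/B=\sin(\psi+\pi\delta/2)\ge\delta$, and

$$1-BL_U\ge\sin\Big(\psi+\frac{\pi\delta}2\Big)-\sin\Big(\psi+\frac{\pi\delta}4\Big)\ge\frac{\pi\delta}4\sin\frac{\pi a}2\ge\delta^2.$$

For every $x$ we have $x-Fx-Sx\in\partial\varphi(Sx)$. Translate $\varphi$ to $Sx^\circ$ and subtract the corresponding affine minorant. Part (3) of the lemma then gives $[y,\xi]\ge0$. Parts (1) and (2) give

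$$[y,w]\ge\gamma(1-BL_U)\|Ay\|_M^2,\qquad\|w\|_M\le2\gamma\|Ay\|_M.$$

Hence $[y,w]\ge\delta^2\|w\|_M^2/4$. Part (2) also gives $\|y\|_M\le\|e\|_M$ and $\|u\|_M\le\|e\|_M/\kappa$. Therefore

$$\begin{aligned}[e,h]&=[y,u]+[y,\xi]+[y,w]+\|h\|_M^2-[w,h]\\&\ge-\frac{\|e\|_M^2}{\delta\kappa}+\frac{\delta^2}4\|w\|_M^2-\frac1\delta\|w\|_M\|h\|_M\\&\ge-\frac{\|e\|_M^2}{\delta\kappa}-\frac{\|h\|_M^2}{\delta^4}.\end{aligned}\tag{14}$$

*Step 3: convergence within a cycle.* Let $n\le n_*$, and put $\epsilon_k=x_k+\eta Rx_k-b_k$. Suppose for now that

$$\|\epsilon_k\|\le q^kD,\quad0\le k\le n.\tag{15}$$

Since $c_0=1$ and $\eta\zeta\sum c_i=1$, equation (5a) gives $e=d'-v$, where

$$v_k=\eta\sum_{j\le k}c_{k-j}h_j,\qquad d'_k=\epsilon_k+\eta\zeta\Big(\sum_{i>k}c_i\Big)(\bar x-x^\circ).$$

We have $\eta\zeta\sum_{i>k}c_i\le q^k\eta\zeta(1-q)^{-p}\le4q^k$. So $\|d'_k\|\le5q^kD$, and $\|d'\|_M^2\le50(n+1)D^2$.

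The function $\tilde v=\eta(1-qz)^{-p}\hat h$ differs from $\hat v$ only in powers of $z$ above $n$. As $M$ is holomorphic, $[v,x]=\int\langle M\tilde v,\hat x\rangle$ for every sequence $x$ indexed by $0,\dots,n$. Put

$$\mathcal E=\eta\int|1-qz|^{a-p}\|\hat h\|^2.$$

Taking $x=h$ and using $p-a=1-\delta$, we get

$$[v,h]=\eta\int\operatorname{Re}\big((1-qz)^{a-p}\big)\|\hat h\|^2\ge\sin(\pi\delta/2)\,\mathcal E\ge\delta\mathcal E.$$

Taking $x=v$ and using the Cauchy–Schwarz inequality with part (1) of the lemma, we get

$$\|v\|_M^2\le B\int|M|\,\|\tilde v\|^2\le B\eta(1-q)^{-p}\mathcal E\le\frac{4\mathcal E}{\delta\zeta}=\frac{\delta^2\kappa}8\mathcal E.$$

Part (1) also gives $\|h\|_M^2\le2^p\mathcal E/\eta\le\delta^5\mathcal E/8$. Combining these estimates with (14),

$$\delta\mathcal E\le[d',h]-[e,h]\le\|d'\|_M^2+\frac2{\delta^4}\|h\|_M^2+\frac2{\delta\kappa}\|v\|_M^2\le\|d'\|_M^2+\frac\delta2\mathcal E.$$

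Thus $\mathcal E\le2\|d'\|_M^2/\delta$, and $\|e\|_M^2\le2\|d'\|_M^2+2\|v\|_M^2\le\kappa\|d'\|_M^2$. By part (1) and (12),

$$\|x_n-x^\circ\|^2\le\frac{50\kappa(n+1)}{\delta(1-q)}\,q^{2n}D^2\le\kappa^5q^{2n}D^2.\tag{16}$$

*Step 4: the inner iterations.* We prove (15) by induction. Suppose that it holds at all indices below $k$. Then (13) and (16) give $\|Rx_j\|\le2\|x_j-x^*\|\le\kappa^3D$ for $j<k$. The same bound holds for $R\bar x$. Hence

$$\|\bar x+\eta R\bar x-b_k\|\le\eta\sum_ic_i\,\kappa^3D=\kappa^3D/\zeta\le\kappa^4D.$$

The vector $x+\eta Rx-b_k$ is $1+\eta$ times the difference between $x$ and its image under (5b). Each iteration of (5b) therefore multiplies its norm by at most $\eta/(1+\eta)$. After $j_*$ iterations, $\|\epsilon_k\|\le\kappa^{-11}D\le q^kD$, as required.

*Step 5: the number of evaluations.* By (13) and (16),

$$\|x_{n_*}-x^*\|\le\Big(\frac1{1+\varsigma}+\kappa^{-5/2}\Big)D\le\Big(1-\frac\varsigma4\Big)D.$$

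So $O(\kappa\log^3\kappa\,\log(1/\varepsilon))$ cycles suffice. By (12), each uses at most $(n_*+1)(j_*+1)=O(\kappa^\nu\log^7\kappa)$ evaluations.

Finally, each query in a cycle is an affine combination, with fixed coefficients, of $\bar x$ and earlier answers. The global map is nonexpansive and fixes $x^*$. So all queries lie within $K_1\|\bar x-x^*\|\le K_1\|x^0-x^*\|$ of $x^*$, where $K_1$ depends only on $\kappa$ and $\psi$. For small $d$, they lie in the ball of Step 1, where the global map agrees with the original one. This completes the proof. $\square$

**Corollary 1.** Fix $\sigma,\mu,m,\lambda$ and $\gamma$. If $\kappa\ge24/\ell^2$, then for every $\rho>0$,

$$\mathcal N(\varepsilon)\ge\frac16\Big(\frac{\ell^2}{24}\Big)^\nu\kappa^{1+\nu}\log\frac1\varepsilon.$$

For $\lambda$ and $\gamma$ as in Theorem 3, and each fixed $\varepsilon\in(0,1/2]$,

$$\lim_{\kappa\to\infty}\frac{\log\inf_{\rho>0}\mathcal N(\varepsilon)}{\log\kappa}=1+\frac\pi{2(\pi-\psi)}.$$

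*Proof.* If $\rho\beta\ge6/(\ell\kappa)$, Theorem 2 applies. Otherwise $\rho\beta<6/(\ell\kappa)\le\ell/4$, and Theorem 1 gives the inequality. The limit then follows from Theorem 3. $\square$

**Remark 1.** (1) The algorithms of [2] need order $\kappa^2\log(1/\varepsilon)$ iterations in the worst case, for every choice of their parameters. To see this, take $A=0$, $C=H_1$, $Q=H_2$ and the operators $f,g$ of Theorem 2. An error in the span of $e_1,e_2$ is then multiplied in norm by at least $\sqrt{1-\kappa^{-2}}$ at each step.

By Corollary 1, the exponent $2$ can be lowered to $1+\nu$ and no further. This value is $3/2$ when $\sigma=\mu$, and $7/4$ for convex sets with $\mu=2\sigma$. For any fixed $\sigma<\mu$, it increases to $2$ as $m$ increases to $\sigma$.

(2) The lower bounds concern methods that see only the composite map. For convex $C$, a method with separate access to $f$ and $P_C$ can ignore (1b) and find $x^*$ in $O(\kappa\log(1/\varepsilon))$ extragradient steps [19]. Theorem 1 covers both $T$ and $P_CT$, whereas Theorems 2 and 3 are proved only for $T$. We leave open the corresponding statements for $P_CT$, the case of randomized methods, and the removal of the factor $(\log\kappa)^{10}$.

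## References

1. Censor, Y, Gibali, A, Reich, S: Algorithms for the split variational inequality problem. Numer. Algorithms **59**, 301–323 (2012)
2. Kazmi, KR: Split nonconvex variational inequality problem. Math. Sci. **7**, 36 (2013)
3. Chuang, CS: Hybrid inertial proximal algorithm for the split variational inclusion problem in Hilbert spaces with applications. Optimization **66**(5) (2017)
4. Park, J, Ryu, EK: Exact optimal accelerated complexity for fixed-point iterations. In: Proc. ICML (2022)
5. Eiermann, M, Niethammer, W, Varga, RS: A study of semiiterative methods for nonsymmetric systems of linear equations. Numer. Math. **47**, 505–533 (1985)
6. Nevanlinna, O: Convergence of Iterations for Linear Equations. Birkhäuser, Basel (1993)
7. Azizian, W, Scieur, D, Mitliagkas, I, Lacoste-Julien, S, Gidel, G: Accelerating smooth games by manipulating spectral shapes. In: Proc. AISTATS (2020). arXiv:2001.00602
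8. Akian, M, Gaubert, S, Qu, Z, Saadi, O: Multiply accelerated value iteration for non-symmetric affine fixed point problems and application to Markov decision processes. arXiv:2009.10427 (2020)
9. Lee, J, Ryu, EK, Yun, C: Nesterov acceleration with operator decomposition. arXiv:2604.11105 (2026)
10. Nemirovsky, AS: Information-based complexity of linear operator equations. J. Complexity **8**, 153–175 (1992)
11. Rockafellar, RT: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877–898 (1976)
12. Lubich, C: Discretized fractional calculus. SIAM J. Math. Anal. **17**, 704–719 (1986)
13. Zhang, Y, Hofmann, B: On fractional asymptotical regularization of linear ill-posed problems in Hilbert spaces. Fract. Calc. Appl. Anal. **22**, 699–721 (2019)
14. Poliquin, RA, Rockafellar, RT, Thibault, L: Local differentiability of distance functions. Trans. Am. Math. Soc. **352**, 5231–5249 (2000)
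15. Zames, G, Falb, PL: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control **6**, 89–108 (1968)
16. Willems, JC, Brockett, RW: Some new rearrangement inequalities having application in stability analysis. IEEE Trans. Autom. Control **13**, 539–549 (1968)
17. Boczar, R, Lessard, L, Recht, B: Exponential convergence bounds using integral quadratic constraints. In: Proc. IEEE CDC (2015)
18. Barber, RF, Ha, W: Gradient descent with nonconvex constraints: local concavity determines convergence. arXiv:1703.07755 (2017)
19. Tseng, P: On linear convergence of iterative methods for the variational inequality problem. J. Comput. Appl. Math. **60**, 237–252 (1995)
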